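# THE PRICE OF CERTIFYING A LINEAR HEAD ON EVERY TASK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Taskwise coverage allows a predictor to miss each individual task with probability $\alpha$. For unrelated tasks and an unknown request law, this allowance is known to buy only a coin flip, and a correct prior guess of the responses buys nothing. We ask what it buys when tasks are related through a linear classifier on $d$-dimensional embeddings. We determine the optimal abstention probability after $n$ Gaussian requests, up to constants, in four settings. With a known request law, guarding a correct classifier costs $d^{1/2}/n$, and learning one costs $d/n$. When coverage must hold under every request law, the costs become $d^{4/3}/n$ and $d^{3/2}/(n\log^2 d)$. All four improve on the $d^{3/2}/n$ cost of the best rule that never errs. Under lifetime coverage the guarding rates survive, but the advantage in learning disappears. Even with a known request law, the optimal cost is then asymptotically $1-2\alpha$ times the zero-error cost.

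## 1 INTRODUCTION

A set predictor is *taskwise honest* if it covers each fixed task with probability $1-\alpha$ over the history. Anonymous (2027), cited below as [PM], computes the cost of this guarantee for unrelated tasks. One rule is optimal at every response vector, so guessing the responses correctly in advance has no value ([PM], Theorem 2). When the request law is unknown, the optimal rule on an unseen task is a coin flip between the full set and the empty set ([PM], Theorem 10).

In that model, the history says nothing about an unseen task. A deployed system usually has an embedding of each task and a linear classifier, or *head*, on top of it. The history then determines the labels of some unseen tasks and makes the labels of others likely. *Can the allowance $\alpha$ certify labels that the history does not determine, and how many?*

The answer depends on whether the request law is known, whether the correct head is supplied in advance, and whether coverage must hold once or throughout deployment.

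**Contributions.**

1. **Four sharp rates.** The optimal costs have orders $d^{1/2}/n$, $d/n$, $d^{4/3}/n$ and $d^{3/2}/(n\log^2d)$. The last two are the main results (Section 3).
2. **Distribution-free certificates.** The rules attaining those two rates are valid under every request law and abstain less often than any zero-error rule (Section 4).
3. **The exact lifetime constant.** Lifetime coverage leaves the guarding rates unchanged. For learning, it makes a single initial coin flip asymptotically optimal (Section 5).

Section 6 discusses scope and Section 7 covers earlier work. Appendix A gives the proof map and the standard facts used.

## 2 PROBLEM FORMULATION: TASKWISE HONESTY WITH A LINEAR HEAD

**Tasks and observations.** A task is a vector $x\in\mathbb R^d\setminus\{0\}$, with $d\ge4$. Its response is $a_x=\operatorname{sgn}\langle w,x\rangle$ for an unknown unit vector $w$, where $\operatorname{sgn}0=1$. The history $H_n$ contains $n$ independent requests $X_i\sim\pi$ and their exact responses. Memory is perfect and there are no queries. A randomized rule returns a nonempty set $\mathcal C(H_n,x)\subseteq\{\pm1\}$, and it *abstains* when it returns both labels. Fix $0<\alpha<1/2$.

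**Definition 1 (Taskwise coverage).** A rule is *honest for a family $\Pi$* of request laws if
$$\mathbb P_{\pi,w}\{a_x\in\mathcal C(H_n,x)\}\ge1-\alpha\qquad\text{for all }\pi\in\Pi,\ w,\ x .$$

Let $\gamma=N(0,I_d)$. The law is *known* if $\Pi=\{\gamma\}$ and *unknown* if $\Pi$ contains all laws.

**Prediction costs.** In both cases we measure efficiency on Gaussian requests. For an independent $X\sim\gamma$, put
$$V_w(\mathcal C)=\mathbb P_{\gamma,w}\{|\mathcal C(H_n,X)|=2\}.$$
The expected set size is $1+V_w$. Taking infima over honest rules, define
$$\mathrm{Guard}_n=\inf_{\mathcal C}V_{w_0}(\mathcal C),\qquad \mathrm{Learn}_n=\inf_{\mathcal C}\sup_wV_w(\mathcal C).$$
The first is the cost of guarding a supplied head $w_0$. Coverage must hold even if $w_0$ is wrong, and cost is measured when it is right.

**The zero-error benchmark.** Call $Z_i=a_{X_i}X_i$ the *signed examples*. The version space is
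$$\mathcal V_n=\{w':|w'|=1,\ \langle w',Z_i\rangle\ge0\text{ for all }i\le n\}.$$
The best rule that never errs returns all labels that heads in $\mathcal V_n$ give to $x$. Write $V_n^0$ for its cost.

By exchangeability, $(n+1)V^0_n$ is the expected number of extreme rays of the cone spanned by $n+1$ uniform points on a half-sphere. This number converges (Kabluchko et al., 2019), and its limit has order $d^{3/2}$ (Kabluchko, 2021, Theorem 1.4):
$$nV_n^0\longrightarrow\Lambda_d\quad(n\to\infty),\qquad \Lambda_d\asymp d^{3/2}.\tag{1}$$

## 3 FUNDAMENTAL LIMITS OF GUARDING AND LEARNING

### 3.1 FOUR RATES

**Theorem 2 (Optimal costs).** *For all $d\ge4$ and $n\ge1$, each optimal cost equals the minimum of $1$ and the following entry, up to factors depending only on $\alpha$.*

| | $\mathrm{Guard}_n$ | $\mathrm{Learn}_n$ |
|---|---|---|
| Known law | (a) $d^{1/2}/n$ | (b) $d/n$ |
| Unknown law | (c) $d^{4/3}/n$ | (d) $d^{3/2}/(n\log^2d)$ |

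Proved in Appendices B and C.

We write each entry as $K\sqrt d/n$, where
$$K=1,\quad d^{1/2},\quad d^{5/6},\quad d/\log^2d\qquad\text{in cases (a), (b), (c), (d).}\tag{2}$$
Then $K/n$ is the order of the smallest *margin* $|\langle w,x\rangle|/|x|$ at which a label can be certified.

### 3.2 HIDDEN MARGINS

Fix a unit task $x$. Call $\theta>0$ *hidden* if there are two mixtures $P,Q$ of laws of $H_n$ with $\mathrm{TV}(P,Q)\le(1-2\alpha)/2$ such that:

- every component of $P$ has $\pi=\gamma$ and $\langle w,x\rangle=\theta$;
- every component of $Q$ has $\pi\in\Pi$ and $\langle w,x\rangle<0$.

**Proposition 3 (Hidden margins).** *There are $c>0$ and $d_0$, depending only on $\alpha$, such that every $\theta\le c\min\{K/n,d^{-1/2}\}$ is hidden for $d\ge d_0$. In cases (a) and (c), $P$ uses a single head. Case (a) holds for all $d\ge4$.*

Proved in Appendices B.2–B.4.

**Mechanism in case (c).** The competing head also moves by $\rho\asymp d/n$ in a random direction, and its request law conceals that direction. To flip the label of $x$, about $n\theta$ examples must be displaced along it by about $\theta/\rho$. Such a shift is undetectable while $n\theta(\theta/\rho)^2\lesssim\sqrt d$, that is, while $\theta\lesssim d^{5/6}/n$.

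**Mechanism in case (d).** The learner knows the head only to within $\rho$, so it sees distances to the decision boundary blurred at that scale. Matching $L\asymp\log d$ moments conceals an empty band of width $\rho L^{-3/2}$ around the boundary. Inside that band, the head can turn through an angle of order $\rho L^{-2}$.

## 4 FROM THE LIMITS TO CERTIFIED RULES

A *certifier of size $K$* provides, for each $\theta\in(0,d^{-1/2}]$ and unit $x$, a test that uses at most $K/\theta$ examples and has two properties.

- **Soundness.** If $\pi\in\Pi$ and $\langle w,x\rangle\le0$, it accepts with probability at most $1/3$.
- **Power.** If $\pi=\gamma$ and $\langle w,x\rangle\ge\theta$, it accepts with probability at least $2/3$. For guarding, this is required only at $w=w_0$.

**Lemma 4 (From certifiers to honest rules).** *A certifier of size $K$ gives an honest rule with $V_w=O_\alpha(K\sqrt d/n)$ at every head where it has power.*

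Proved in Appendix C.1.

**Proposition 5 (Optimal certifiers).** *For all sufficiently large $d$, each case has a certifier of size $O(K)$, with $K$ as in (2).*

Proved in Appendices C.2–C.4.

Under every request law, $\langle w,Z\rangle\ge0$. Hence $\langle w,\mathbb E[\Phi(Z)Z]\rangle\ge0$ for every weight $\Phi\ge0$. Both distribution-free certifiers choose $\Phi$ so that this population vector is close to a useful direction. They then verify its distance from that direction, which takes fewer examples than estimating the vector.

In case (d), $\Phi$ must concentrate much closer to the boundary than the learner can locate it. We express the Gaussian head as a population mean and estimate a nonnegative entire function of that mean without bias. The estimated weights can be negative, but soundness needs only their expectations to be nonnegative.

## 5 LIFETIME COVERAGE WITH A LINEAR HEAD

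Following [PM], a sequence of rules $\mathcal C_n$ with a common random seed is *lifetime honest* if
$$\mathbb P_{\pi,w}\{a_x\in\mathcal C_n(H_n,x)\text{ for every }n\ge0\}\ge1-\alpha\qquad\text{for all }\pi\in\Pi,\ w,\ x.$$
Let $\overline V$ be the average of $V_w$ over a uniform head.

**Theorem 6 (Lifetime costs).**

*(i) The rates (a) and (c) are attained at all $n$ by lifetime honest rules.*

*(ii) Fix $d\ge4$. Every lifetime honest sequence, even for the known law, satisfies*
$$\liminf_{n\to\infty}n\overline V(\mathcal C_n)\ge(1-2\alpha)\Lambda_d .$$
*One sequence, lifetime honest for all laws, has $V_w(\mathcal C_n)=(1-2\alpha)V_n^0$ for every $w$ and $n$.*

Proved in Appendix D.

Lifetime coverage therefore multiplies the long-run learning cost by order $\sqrt d$ for a known law, and by order $\log^2d$ for an unknown law. A guard knows the nominal margin of each task, so it knows when to spend that task's allowance. A learner must share the allowance among infinitely many possible scales of margin.

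## 6 DISCUSSION: SCOPE OF THE RATES

Responses are noiseless, and efficiency is measured on Gaussian requests. The guarding cost assumes that the supplied head is exactly right. We do not optimize the dependence on $\alpha$ or claim efficient algorithms. The constants in case (d) are very large. Its practical message is the lower bound: a distribution-free learner can save only a factor $\log^2d$ over never erring.

## 7 RELATED WORK

**Taskwise and honest inference.** Taskwise coverage, its unknown-law and lifetime versions, and the idea of a guard come from [PM]. That paper treats unrelated tasks, known groups and Hölder responses. Minimizing the size of a confidence set at one parameter value goes back to Pratt (1961), and Cai and Low (2004) study the limits of adaptation.

**Prediction with abstention.** The zero-error rule appears in Rivest and Sloan (1988) and El-Yaniv and Wiener (2010). Its $O(d^{3/2}/n)$ cost follows from Hanneke (2007) and Balcan and Long (2013). That is the best earlier upper bound we know for cases (c) and (d). Cases (a) and (b) use standard arguments and serve as baselines, with (b) matching the PAC rate (Long, 1995; Balcan and Long, 2013). Jiang (2026) interpolates between PAC and zero-error learning for a loss averaged over requests, which gives no guarantee for an individual task.

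**Distribution-free testing.** Requiring soundness for all laws and power for one is the design of testable learning (Rubinfeld and Vasilyan, 2023) and distribution-robust testing (Chen et al., 2026b). Chen et al. (2026a) show that two-sided error gives no advantage in distribution-free sample-based testing of *whether* labels come from a halfspace. Theorem 2 shows that allowing error does help in certifying *one label* of a halfspace.

**Techniques.** Testing a mean through inner products of independent samples is standard; Kong and Valiant (2018) use it for linear classifiers. The hidden-direction constructions follow Diakonikolas, Kane and Stewart (2017). Pairing moment matching with unbiased estimation is familiar from support-size estimation (Wu and Yang, 2019).

## 8 CONCLUSION

With a linear head, the taskwise allowance certifies labels that the history leaves undetermined. Without knowledge of the request law, it saves a factor $d^{1/6}$ in guarding and $\log^2d$ in learning. Under lifetime coverage, only the saving for guarding survives.

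## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system. It contains no experiments, and its proofs have not been refereed or machine-checked.

## A NOTATION, PROOF MAP, AND STANDARD FACTS

| Case of Theorem 2 | Lower bound | Upper bound |
|---|---|---|
| (a), (b) | B.1, B.2 | C.1, C.2 |
| (c) | B.1, B.3 | C.1, C.3 |
| (d) | B.1, B.4 | C.1, C.4 |

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between uses. We write $\varphi$ for the standard normal density, $e_i$ for the coordinate vectors and $\|\cdot\|$ for the operator norm. Under Gaussian requests, $Z$ has law
$$P_w(dz)=2\cdot\mathbf 1\{\langle w,z\rangle>0\}\,\gamma(dz).$$
Any law of $Z$ carried by $\{\langle w,z\rangle>0\}$ arises from the request $X=\pm Z$ with an independent fair sign. The Gaussian law has this form, so the lower bounds need only compare signed examples.

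**(F1)** Under $\gamma$, the variable $\langle w,X\rangle/|X|$ has density $c_d(1-\theta^2)^{(d-3)/2}$ with $c_d\asymp\sqrt d$. Two heads disagree with probability between $|w-w'|/4$ and $|w-w'|/2$.

**(F2)** Balcan and Long (2013) prove the following for $d\ge4$, $\epsilon<1/4$ and any centered log-concave law. With probability $1-\delta$, every homogeneous halfspace consistent with $C(d+\log(1/\delta))/\epsilon$ examples has error at most $\epsilon$. By (F1),
$$\mathbb P_{\gamma,w}\{\operatorname{diam}\mathcal V_N>C(d+s)/N\}\le e^{-s}\qquad(s\ge0).$$
Fix $C_0\ge1$ such that $\operatorname{diam}\mathcal V_N\le C_0d/N$ with probability at least $0.99$.

The zero-error rule abstains only when the margin is at most this diameter, so $V_n^0\le Cd^{3/2}/n$. Together with the lower bound (a), which applies to all four cases, this proves Theorem 2 for bounded $d$. We therefore assume $d$ is large, except in that lower bound and in Appendix D.

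**(F3)** Draw $\hat w$ uniformly from $\mathcal V_N$, and let $\rho\ge C_0d/N$. Under $(\gamma,w)$, for each unit $x$, with probability at least $0.97$,
$$\operatorname{diam}\mathcal V_N\le\rho,\qquad|\langle\hat w,x\rangle-\langle\hat w,w\rangle\langle w,x\rangle|\le10\rho/\sqrt d .$$
Indeed, the component of $\hat w$ orthogonal to $w$ has a uniform direction $\zeta$ by symmetry. Apply Markov's inequality to $\mathbb E\langle\zeta,x\rangle^2\le1/(d-1)$.

**(F4)** If $Y,Y'$ are i.i.d. vectors with mean $M$ and covariance $\Gamma$, then $\langle Y,Y'\rangle$ has mean $|M|^2$ and variance $2M^\top\Gamma M+\operatorname{tr}\Gamma^2$.

**(F5)** If $\rho\le1/2$ and $w_1\ge\sqrt{1-\rho^2}$, then $\mathbb E_{P_w}e^{-Z_1/\rho}\le2\rho$, where $Z_1$ denotes the first coordinate. To see this, write $Z_1=w_1t+\sqrt{1-w_1^2}\,\xi$, with $t$ half-normal and $\xi$ an independent standard normal. The expectation is at most $e^{1/2}\cdot2\varphi(0)\rho/w_1$.

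## B PROOFS OF THE LOWER BOUNDS

### B.1 HIDDEN MARGINS FORCE ABSTENTION

Let $\theta$ be hidden. At any positive multiple of $x$, honesty gives $P\{1\in\mathcal C\}\ge1-\alpha$ and $P\{-1\in\mathcal C\}\ge1-\alpha-\mathrm{TV}(P,Q)$. Hence
$$P\{|\mathcal C|=2\}\ge(1-2\alpha)/2.\tag{3}$$
For guarding, $P$ uses one head. Rotating the construction gives (3) under $w_0$ at every task with $\langle w_0,x\rangle/|x|=\theta$.

For learning, first apply a common uniformly random orthogonal map to the history and the task. This preserves honesty and replaces every $V_w$ by $\overline V$. The abstention probability now depends only on $|x|$ and $\langle w,x\rangle$, so (3) holds for each individual head.

Integrating (3) against the density in (F1) shows that Proposition 3 implies the four lower bounds of Theorem 2.

### B.2 KNOWN LAW

*Case (a).* Compare $w$ with its reflection $w-2\theta x$. By (F1), their histories are within $n\theta$ in total variation.

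*Case (b).* Let $\rho=\theta\sqrt d\le1/2$ and $x=e_2$. For independent fair signs $\sigma_i$, put
$$w=\sqrt{1-(d-1)\theta^2}\,e_1+\theta\sum_{i\ge2}\sigma_ie_i .$$
Conditional entropy is at most the log loss of any predictor. Using a logistic predictor and (F5),
$$I(\sigma;H_n)\le nH(a_X\mid X)\le n\,\mathbb E\log(1+e^{-Z_1/\rho})\le2n\rho .$$
Independence and symmetry of the signs give $I(\sigma_2;H_n)\le2n\rho/(d-1)$. Let $P,Q$ be the laws given $\sigma_2=\pm1$. Pinsker's inequality gives
$$\mathrm{TV}(P,Q)^2\le2I(\sigma_2;H_n)\le Cn\theta/\sqrt d.\qquad\square$$

### B.3 GUARDING UNDER AN UNKNOWN LAW

Let the true head be $e_1$, and let $x=\theta e_1+\sqrt{1-\theta^2}\,e_2$ with $\theta\le1/2$. Write $Z=(t,s,g)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. For a small $\epsilon>0$, put $\rho=\epsilon d/n$ and assume $\theta\le\epsilon d^{5/6}/n$. For a uniform unit vector $v\in\mathbb R^{d-2}$, the head proportional to $(1,-2\theta,\rho v)$ has negative inner product with $x$.

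**The competing law.** Draw $(t,s)$ as under $P_{e_1}$ and set $b=(2\theta s-t)/\rho$. Keep the component of $g$ orthogonal to $v$ standard normal. Draw $\xi=\langle v,g\rangle$ as follows.

- If $b\le-1$, use a standard normal conditioned on $|\xi|<|b|$.
- If $b>-1$, use the uniform law on $(b_+,\,b_++d^{-1/4})$.

In both cases $\xi>b$, so $t-2\theta s+\rho\langle v,g\rangle>0$. This is therefore a valid signed-example law for the competing head. Let $Q$ be the mixture over $v$ of its $n$-fold products, and let $P=P_{e_1}^{\otimes n}$.

**One example.** Let $f_b$ be the density of $\xi$ relative to $N(0,1)$. Let $\xi,\xi'$ now be standard normals with correlation $r$.

If $b\le-1$, then $f_b$ is even and $\operatorname{Var}f_b(\xi)\le2e^{-b^2/2}$. Its Hermite expansion has no linear term, so
$$\mathbb Ef_b(\xi)f_b(\xi')\le1+2r^2e^{-b^2/2}\le(1-r^2)^{-2e^{-b^2/2}}.$$
The joint density of $(\xi,\xi')$ relative to independent normals is
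$$(1-r^2)^{-1/2}\exp\frac{2r\xi\xi'-r^2(\xi^2+\xi'^2)}{2(1-r^2)}\le(1-r^2)^{-1/2}e^{|r|(\xi^2+\xi'^2)/2}.$$
Thus, for $b>-1$,
$$\mathbb Ef_b(\xi)f_b(\xi')\le(1-r^2)^{-1/2}\exp\{|r|(b_++d^{-1/4})^2\}.$$

**The whole history.** Condition on all pairs $(t_i,s_i)$, which have the same law under $P$ and $Q$. Let $r=\langle v,v'\rangle$ for an independent copy $v'$. The conditional divergence satisfies
$$1+\chi^2(Q\|P)\le\mathbb E_r\big[(1-r^2)^{-B}e^{A|r|}\big],$$
where
$$A=\sum_{b_i>-1}\big((b_i)_++d^{-1/4}\big)^2,\qquad B=\tfrac12\#\{b_i>-1\}+\sum_{b_i\le-1}2e^{-b_i^2/2}.$$
Given $s$, the variable $b$ has density at most $\rho$ and is at most $2\theta s/\rho$. Since $\theta\le\rho$,
$$\mathbb EB\le Cn\rho= C\epsilon d,\qquad\mathbb EA\le Cn\theta^3/\rho^2+Cn\rho/\sqrt d\le C\epsilon\sqrt d.$$
Outside an event of probability $C\sqrt\epsilon$, we therefore have $B\le\sqrt\epsilon\,d$ and $A\le\sqrt{\epsilon d}$.

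The density of $r$ is at most $C\sqrt d(1-r^2)^{(d-5)/2}$. Consequently $Y=(1-r^2)^{-d/4}e^{\sqrt d|r|/4}$ satisfies
$$\mathbb EY\le C\sqrt d\int_{\mathbb R} e^{-(d-10)r^2/4+\sqrt d|r|/4}\,dr\le C.$$
For $\epsilon\le1/16$, Jensen's inequality gives $1+\chi^2\le\mathbb EY^{4\sqrt\epsilon}\le C^{4\sqrt\epsilon}$. Hence $\mathrm{TV}(P,Q)\le C\epsilon^{1/4}$, which proves case (c). $\square$

### B.4 LEARNING UNDER AN UNKNOWN LAW

**Lemma 7 (A gap that preserves moments).** *Let $0<W\le1$, let $L\ge1$ be an integer, and put $\delta=W/(16L^2)$. There is $\psi:\mathbb R\to[-1,1]$, supported on $[0,W]$ and equal to $-1$ on $[0,\delta]$, such that*
$$\int\psi(t)t^j\varphi(t)\,dt=0\quad(0\le j<L),\qquad\int\psi^2\varphi\le\delta.$$

*Proof.* Let $q_0,\dots,q_{L-1}$ be the orthonormal Legendre polynomials on $[\delta,W]$. On that interval, $|q_j|\le\sqrt{(2j+1)/(W-\delta)}$.

The classical Legendre polynomial of degree $j$ is bounded in modulus by $(|y|+\sqrt{y^2-1})^j\le e^{j\sqrt{2(|y|-1)}}$ for $|y|\ge1$. Points of $[0,\delta]$ correspond to $|y|\le1+1/(7L^2)$. So the bound on $q_j$ at most doubles there.

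Put $p=\sum_jq_j\int_0^\delta q_j\varphi$. Then $\int_\delta^Wpq=\int_0^\delta q\varphi$ for every polynomial $q$ of degree below $L$. On $[\delta,W]$,
$$|p|\le\frac{2\delta\varphi(0)L^2}{W-\delta}\le\frac{2\varphi(0)}{15}\le\varphi,\qquad\int_\delta^Wp^2\le\frac{4\delta^2\varphi(0)^2L^2}{W-\delta}\le\frac4{15}\delta\varphi(0)^2.$$
Take $\psi=p/\varphi$ on $(\delta,W]$, and use $\varphi\ge e^{-1/2}\varphi(0)$ there. $\square$

**Proof of case (d).** A hidden margin remains hidden when $n$ decreases, so assume $n\ge d^{3/2}/\log^2d$. Let $L$ be the least even integer above $4\log d$, and set
$$\rho=d/n,\qquad W=\kappa\rho\sqrt L/10,\qquad \theta\le\frac{\delta}{4\sqrt L}=\frac{\kappa\rho}{640L^2}.$$
Step 2 fixes the absolute constant $\kappa\in(0,1/2)$. Take $\psi$ and $\delta$ from Lemma 7. Let $x=e_2$ and
$$w=\sqrt{1-\rho^2}\,e_1+\theta e_2+\sqrt{\rho^2-\theta^2}\,v,$$
where $v$ is a uniform unit vector orthogonal to $e_1,e_2$.

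Write $\psi_w(z)=\psi(\langle w,z\rangle)$ and $Q_w=(1+\psi_w)P_w$. This is a probability law carried by $\{\langle w,z\rangle>\delta\}$.

*Step 1: the gap allows the opposite label.* The head $w^-=w-2\theta e_2$ has $\langle w^-,x\rangle=-\theta$. Put $t=\langle w,z\rangle$ and $z_2=\theta t+\sqrt{1-\theta^2}\,\xi$. Under $Q_w$, the variable $\xi$ is standard normal and independent of $t$, and $t$ has density at most $2$.

The event $\langle w^-,z\rangle\le0$ implies $\delta<t\le4\theta\xi$. Its probability is thus at most
$$8\theta\,\varphi\big(\delta/(4\theta)\big)\le8\rho d^{-2}.$$
Conditioning $Q_w$ on the complementary event gives a valid law for $w^-$. It changes the $n$-fold product by at most $8/d$ in total variation. It remains to compare $\mathbb E_wP_w^{\otimes n}$ with $\mathbb E_wQ_w^{\otimes n}$.

*Step 2: the posterior is spread out.* Given $w$, let $D$ consist of $n-1$ independent observations, each from $P_w$ or $Q_w$ in a fixed pattern. Let $w'$ be a fresh draw from the posterior given $D$.

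Use the reference probability law $R(dz)=2(1+e^{-z_1/\rho})^{-1}\gamma(dz)$. By (F5) and Lemma 7,
$$\int\Big(\frac{dQ_w}{dR}\Big)^2dR=\mathbb E_{P_w}\big[(1+\psi_w)^2(1+e^{-Z_1/\rho})\big]\le1+2\delta+8\rho\le1+10\rho.$$
The same bound holds for $P_w$.

Consider the experiment in which $D\sim R^{\otimes(n-1)}$ is independent of $w$, and $w'$ is generated from $D$ by the same kernel. There, the spherical cap bound gives $\mathbb P\{|w-w'|\le\kappa\rho\}\le(2\kappa)^{d-3}$. The likelihood ratio of the actual experiment has second moment at most $(1+10\rho)^n\le e^{10d}$. By Cauchy–Schwarz, for $\kappa$ small enough,
$$\mathbb P\{|w-w'|\le\kappa\rho\}\le\big(e^{10d}(2\kappa)^{d-3}\big)^{1/2}\le e^{-d}.\tag{4}$$

*Step 3: separated perturbations are almost orthogonal.* Suppose $|w-w'|>\kappa\rho$. Put $r=\langle w,w'\rangle\ge0$ and $\sigma=\sqrt{1-r^2}\ge\kappa\rho/2$. Then
$$\int\psi_w\psi_{w'}\,d\gamma=\iint\psi(t')\psi(t)\varphi(t)\,\sigma^{-1}\varphi\Big(\frac{t'-rt}\sigma\Big)\,dt\,dt'.$$
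Expand the last factor in $t$. Terms of degree below $L$ integrate to zero. Fourier inversion gives $\sup|\varphi^{(L)}|\le(L-1)!!\le\sqrt{L!}$. Taylor's remainder and $L!\ge(L/e)^L$ now give
$$\Big|\int\psi_w\psi_{w'}\,d\gamma\Big|\le\frac{W^2}\sigma\Big(\frac{\sqrt e\,W}{\sigma\sqrt L}\Big)^L\le\rho Le^{-L}.\tag{5}$$

*Step 4: replace one observation at a time.* Changing the law of one observation from $P_w$ to $Q_w$ moves the mixture by $\mathbb E\int|h_D|\,d\gamma$ in total variation. Here $D$ denotes the other observations and $h_D(z)=\mathbb E[\psi_w(z)\mid D]$. By (4) and (5),
$$\mathbb E\int h_D^2\,d\gamma=\mathbb E\int\psi_w\psi_{w'}\,d\gamma\le\rho Le^{-L}+\delta e^{-d}\le2\rho Le^{-L}.$$
The slab $|z_1|\le\rho L$ has Gaussian mass at most $\rho L$. By Cauchy–Schwarz, it contributes at most $\sqrt2\rho Le^{-L/2}$.

Outside the slab, write $z_1=\sqrt{1-\rho^2}\,t+\rho\xi$, with $\xi$ standard normal and independent of $t=\langle w,z\rangle$. There, $\psi_w(z)\ne0$ forces $t\in[0,W]$ and $|\xi|\ge L/2$. This region contributes at most $We^{-L^2/8}$.

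Summing over the $n$ replacements gives
$$\mathrm{TV}\big(\mathbb E_wP_w^{\otimes n},\mathbb E_wQ_w^{\otimes n}\big)\le CdLe^{-L/2}\le CL/d.$$
With Step 1, this proves case (d). $\square$

## C PROOFS OF THE UPPER BOUNDS

### C.1 AMPLIFICATION

**Proof of Lemma 4.** Normalize $x$ to unit length. Choose $k_0$ with $\sum_{k\ge k_0}e^{-k/18}\le\alpha$. For each $k\ge k_0$ with $Kk/n\le d^{-1/2}$, run the test with $\theta=Kk/n$ on $k$ disjoint blocks. Call $x$ *certified* if a strict majority accepts for some $k$.

Return $\{1\}$ if $x$ is certified. Otherwise return $\{-1\}$ if $-x$ is certified, and abstain if neither is. An error requires certifying the one vector $-a_xx$, whose inner product with $w$ is nonpositive. By Hoeffding's inequality, this has probability at most $\sum_{k\ge k_0}e^{-k/18}\le\alpha$.

For efficiency, put $\theta=\min\{|\langle w,x\rangle|,d^{-1/2}\}$ and consider $k=\lfloor n\theta/K\rfloor$. The rule abstains with probability $O_\alpha(e^{-n\theta/(18K)})$. Integrating with (F1) gives $O_\alpha(K\sqrt d/n)$. $\square$

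### C.2 KNOWN LAW

*Case (a).* Accept if $\langle w_0,x\rangle\ge\theta$ and $w_0$ labels $\lceil5/\theta\rceil$ examples correctly. If the first condition holds and $\langle w,x\rangle\le0$, then $|w-w_0|\ge\theta$. By (F1), the test then accepts with probability at most $e^{-5/4}<1/3$. Power is immediate.

*Case (b).* Take $N=\lceil100C_0\sqrt d/\theta\rceil$ in (F3), and accept if $\langle\hat w,x\rangle\ge\theta/2$. The error in (F3) is at most $\theta/10$, and $\langle\hat w,w\rangle\ge0.99$. This gives both soundness and power. $\square$

### C.3 GUARDING UNDER AN UNKNOWN LAW

Choose coordinates with $w_0=e_1$ and $x=x_1e_1+x_2e_2$, where $x_2\ge0$. Write $Z=(t,s,g)$. For large absolute constants $A,C_1$, put
$$m=\lceil Ad^{5/6}\rceil,\qquad N=\lceil C_1m/\theta\rceil,\qquad\rho=C_0d/N\le\tfrac12,\qquad\varepsilon=\theta/(4\rho).$$
Then $m\varepsilon^2\ge cA^3\sqrt d$. The test uses two blocks of $N$ examples.

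1. Reject unless $x_1\ge\theta$ and the version space of the first block lies within distance $\rho$ of $e_1$.
2. From the second block, retain the examples with $0\le t\le\theta/2$, $s\ge1$ and $|g|^2\le2d$. Reject if fewer than $2m$ remain. Otherwise split the first $2m$ values of $g$ into $g_1,\dots,g_m$ and $g_1',\dots,g_m'$.
3. Accept if
$$U=m^{-2}\sum_{i,j}\langle g_i,g_j'\rangle^2\le100d\qquad\text{and}\qquad S=m^{-2}\sum_{i,j}\langle g_i,g'_j\rangle\le\varepsilon^2/2.$$

Given that step 3 is reached, the retained vectors are i.i.d. Let $M$ be their mean and $\Sigma$ their second-moment matrix. Put $\sigma^2=\operatorname{tr}\Sigma^2=\mathbb EU$.

**Soundness.** Suppose $\langle w,x\rangle\le0$ and step 1 passes. Write $w=(w_1,w_2,v)$. Then $w_1\ge1/2$, $|v|\le\rho$ and $w_2\le-w_1\theta$. Every retained example satisfies
$$\langle v,g\rangle\ge-w_1t-w_2s\ge\theta/4.$$
Therefore $|M|\ge\varepsilon$.

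First suppose $\sigma^2>200d$. Apply (F4) to the averages of $g\otimes g$, using $\mathbb E(g^\top\Sigma g)^2\le2d\sigma^3$ and $\mathbb E\langle g,g'\rangle^4\le4d^2\sigma^2$. This gives
$$\operatorname{Var}U\le4d\sigma^3/m+4d^2\sigma^2/m^2.$$
By Chebyshev's inequality, $\mathbb P\{U\le100d\}\le C\sqrt d/m<1/3$.

Now suppose $\sigma^2\le200d$. Applying (F4) to the averages of $g$ gives
$$\mathbb P\{S\le\varepsilon^2/2\}\le\frac{8\sigma}{m\varepsilon^2}+\frac{4\sigma^2}{(m\varepsilon^2)^2}\le CA^{-3}<1/3.$$

**Power.** Under $(\gamma,w_0)$ with $x_1\ge\theta$, step 1 passes with probability at least $0.99$. Each example is retained with probability at least $c\theta$, so the same holds for step 2 when $C_1$ is large.

The retained law has $M=0$ and $\Sigma\preceq I$. Hence $\mathbb EU\le d$ and $\mathbb ES^2\le d/m^2$. Step 3 fails with probability at most $0.01+CA^{-6}$. The test uses $O(d^{5/6}/\theta)$ examples. $\square$

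### C.4 LEARNING UNDER AN UNKNOWN LAW

**Lemma 8 (A kernel concentrated at an edge).** *For every $b\ge1$ there is $C_b$ with the following property. For each $\lambda\ge1$, there is a nonnegative function $f(\tau)=\int\hat f(\omega)e^{i\omega\tau}d\omega$ on $\mathbb R$ with*
$$\int_0^\infty f=1,\qquad\int_0^\infty\tau f(\tau)\,d\tau\le C/\lambda,\qquad|\hat f(\omega)|\le\exp(C_b\lambda^{2/3}-b\omega^2).$$

*Proof.* The function $f_0(z)=(\sin\sqrt z/\sqrt z)^6$ is entire and nonnegative on $\mathbb R$. It satisfies $|f_0(z)|\le e^{6\sqrt{|z|}}$, and $f_0(\tau)\le\min\{1,\tau^{-3}\}$ for $\tau>0$.

Put $\eta=1/(12b)$ and $f(z)=a\lambda f_0(\lambda z)e^{-2\eta z^2}$, where $a\asymp1$ normalizes the first integral. The second bound follows by scaling.

Young's inequality gives $6\sqrt{\lambda|z|}\le\eta|z|^2+C\eta^{-1/3}\lambda^{2/3}$. Therefore
$$|f(\tau+is)|\le C\lambda\exp\big(C\eta^{-1/3}\lambda^{2/3}-\eta\tau^2+3\eta s^2\big).$$
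Shifting the contour in the Fourier integral to $s=-\omega/(6\eta)$ gives the third bound. $\square$

We use two facts about a Poisson process $\mathcal X$ with finite intensity $\Lambda$ (Last and Penrose, 2017). For bounded $u$,
$$\mathbb E\prod_{z\in\mathcal X}(1+u(z))=\exp\int u\,d\Lambda.$$
For square-integrable $G$, the Poincaré inequality states that
$$\operatorname{Var}G(\mathcal X)\le\mathbb E\int\big(G(\mathcal X+\delta_z)-G(\mathcal X)\big)^2\,\Lambda(dz).$$

**Setup.** For an absolute constant $\epsilon_0\le1$, fixed in Step 5, put
$$L=\log d,\quad k=\sqrt L/100,\quad\rho=\epsilon_0\theta L^2,\quad N=\lceil C_0d/\rho\rceil,\quad m=N\rho\ge d.$$
Use a first block of $N$ examples to draw $\hat w$ as in (F3). If $\mathcal V_N$ has measure zero, take any of its points. Reject unless
$$\operatorname{diam}\mathcal V_N\le\rho\qquad\text{and}\qquad\langle\hat w,x\rangle\ge\theta/2.\tag{6}$$
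Condition on this block and assume (6). Then $|w-\hat w|\le\rho$, whatever the request law.

Let $y=x-\langle\hat w,x\rangle\hat w$. Let $T$ be the linear map that multiplies the $\hat w$-component by $1/\rho$ and fixes $\hat w^\perp$. Let $\nu$ be the law of $Z$ divided by $\rho$. Define
$$F=\{\langle\hat w,z\rangle<0,\ |z|^2\le4d\},$$
$$E=\{|\langle\hat w,z\rangle|\le\rho L,\ \langle y,z\rangle\le\sqrt L,\ |z|^2\le4d\},$$
$$h(z)=\frac{\mathbf 1_E(z)}{2\varphi(0)}\,e^{k\langle y,z\rangle-k^2|y|^2/2}\le2d^{0.01}.$$
Put $c_*=2/\mathbb E_\gamma[|\langle e_1,X\rangle|\mathbf 1\{|X|^2\le4d\}]\le3$. Take $f$ from Lemma 8 with $b=36C_3+1$ and $\lambda=(L/(200C_b))^{3/2}$, where $C_3$ is the absolute constant of Step 3. Finally, define the population vectors
$$\mu=\hat w+c_*\rho\int_Fz\,d\nu,\qquad M=\int f(\langle\mu,z\rangle/\rho)\,h(z)\,Tz\,d\nu,$$
and put $\Delta=|M-ky|$.

*Step 1: under every law, a small $\Delta$ certifies the label.* Since $fh\ge0$ and $\langle w,Z\rangle\ge0$, we have $\langle T^{-1}w,M\rangle\ge0$. Also $|T^{-1}w|\le2\rho$ and $Ty=y$. Therefore $k\langle w,y\rangle\ge-2\rho\Delta$.

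If $\langle w,x\rangle\le0$, then (6) gives $\langle w,y\rangle\le-\theta/4$. In that case
$$\Delta\ge\frac{k\theta}{8\rho}=\frac1{800\,\epsilon_0L^{3/2}}.\tag{7}$$

*Step 2: under the Gaussian law, $\Delta$ is small.* Almost surely,
$$Z\,\mathbf 1\{\langle\hat w,Z\rangle<0\}=\tfrac12X\big(\operatorname{sgn}\langle w,X\rangle-\operatorname{sgn}\langle\hat w,X\rangle\big).$$
Rotational symmetry gives $\mathbb E[Z\mathbf 1_F(Z)]=(w-\hat w)/c_*$. Hence $\mu=w$ exactly.

On the event in (F3), the number $\beta=\langle w,y\rangle$ satisfies $|\beta|\le\rho^2+10\rho/\sqrt d\le\rho d^{-1/3}$. The exponential in $h$ shifts the Gaussian mean to $ky$. Conditioning on $\langle w,z\rangle=\rho\tau$ gives
$$M=\int_0^\infty f(\tau)\,e^{-\rho^2\tau'^2/2}\,\mathbb E[TZ_\tau\mathbf 1_E(Z_\tau)]\,d\tau.$$
Here $\tau'=\tau-k\beta/\rho$, and $Z_\tau=ky+\rho\tau'w+g$ with $g$ standard Gaussian on $w^\perp$.

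We have $|\rho Tw|\le1$. The variable $\langle\hat w,g\rangle$ has variance at most $\rho^2$, so $\|\operatorname{Cov}(Tg)\|\le2$. Put $p_\tau=\mathbb P\{Z_\tau\notin E\}$. Cauchy–Schwarz in each direction yields
$$|\mathbb E[TZ_\tau\mathbf 1_E(Z_\tau)]-ky|\le kp_\tau+|\tau'|+\sqrt{2p_\tau}.$$
If $|\tau'|\le k$, the three constraints in $E$ fail with probabilities at most $e^{-(L-k)^2/2}$, $e^{-(\sqrt L-2k)^2/2}$ and $e^{-cd}$. Then $p_\tau\le d^{-1/3}$. If $|\tau'|>k$, use $p_\tau\le1$. In both cases the right side is at most $C|\tau'|+d^{-1/7}$.

Also $k(1-e^{-\rho^2\tau'^2/2})\le k\rho|\tau'|\le|\tau'|$. Lemma 8 now gives, for an absolute constant $C_2$,
$$\Delta\le\int_0^\infty f(\tau)\big(C\tau+Ckd^{-1/3}+d^{-1/7}\big)\,d\tau\le C_2/\lambda.\tag{8}$$

*Step 3: checking second moments.* Draw four further blocks $\mathcal X_1,\dots,\mathcal X_4$ with independent Poisson($N$) sizes. They are independent Poisson processes of intensity $m\nu$. Put
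$$\Sigma_F=\int_Fzz^\top d\nu,\qquad\Sigma_E=\int_E(Tz)(Tz)^\top d\nu.$$
Let $\hat\Sigma_F,\hat\Sigma_E$ be the corresponding sums over $\mathcal X_1$, divided by $m$.

Under the Gaussian law, $\mathbb E\|\hat\Sigma_F\|\le C$ and $\mathbb E\|\hat\Sigma_E\|\le CL^3$. To see this, drop the constraints on $|z|$ and $\langle y,z\rangle$, which only increases the matrices. The remaining constraints retain at most $m$ and $mL$ points in expectation. They involve only the projection onto a plane containing $w$ and $\hat w$.

These projections contribute expected traces $O(1)$ and $O(L^3)$. Given $j$ retained points, the other coordinates form a $j\times(d-2)$ standard Gaussian matrix, whose expected squared norm is $O(j+d)$. This proves both bounds.

Fix $C_3\ge1000$ so that, under the Gaussian law, the checks
$$\|\hat\Sigma_F\|\le C_3,\qquad\|\hat\Sigma_E\|\le C_3L^3\tag{9}$$
pass with probability at least $0.98$ by Markov's inequality. By Jensen's inequality, the Gaussian law also satisfies
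$$\|\Sigma_F\|\le2C_3,\qquad\|\Sigma_E\|\le2C_3L^3.\tag{10}$$

Now take any law that violates (10), and let $\Sigma$ be the offending matrix. Its summand vectors have squared length at most $5d$. Along a top eigenvector of $\Sigma$, the empirical quadratic form has mean $\|\Sigma\|$ and variance at most $5d\|\Sigma\|/m\le5\|\Sigma\|$. So (9) passes with probability at most $20/\|\Sigma\|\le0.01$.

*Step 4: estimating $\Delta$ under any law satisfying (10).* For $z\in E$ and $j\in\{0,1\}$, define the real random variables
$$\tilde f_j(z)=\int(i\omega)^j\hat f(\omega)\,e^{i\omega\langle\hat w,z\rangle/\rho}\prod_{z'\in\mathcal X_1\cap F}\Big(1+\frac{i\omega c_*\langle z',z\rangle}m\Big)\,d\omega.$$
The product has mean $e^{i\omega\langle\mu-\hat w,z\rangle/\rho}$. Its mean squared modulus is
$$\exp(\omega^2c_*^2z^\top\Sigma_Fz/m)\le e^{72C_3\omega^2}.$$
Recall that $b=36C_3+1$ and $e^{C_b\lambda^{2/3}}=d^{0.005}$. Fubini's theorem and Minkowski's inequality give
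$$\mathbb E\tilde f_0(z)=f(\langle\mu,z\rangle/\rho),\qquad\mathbb E\tilde f_j(z)^2\le d^{0.02}.$$
Hence
$$\hat M=\frac1m\sum_{z\in\mathcal X_2\cap E}\tilde f_0(z)h(z)Tz$$
has mean $M$.

To bound its covariance, fix a unit vector $u$ and put $q(z)=h(z)\langle u,Tz\rangle$. Then $\int q^2d\nu\le4d^{0.02}\|\Sigma_E\|$. Conditioning on $\mathcal X_1$ gives
$$\operatorname{Var}\langle u,\hat M\rangle=\frac1m\,\mathbb E\int\tilde f_0^2q^2\,d\nu+\operatorname{Var}G,\qquad G=\int\tilde f_0\,q\,d\nu.$$
Adding a point $z'\in F$ to $\mathcal X_1$ changes $G$ by exactly $c_*\langle z',J\rangle/m$, where $J=\int\tilde f_1(z)q(z)z\,d\nu$. Since $\|T^{-1}\|\le1$, Cauchy–Schwarz gives $|J|^2\le\|\Sigma_E\|\int\tilde f_1^2q^2d\nu$. The Poincaré inequality therefore yields
$$\operatorname{Var}G\le\frac9m\,\|\Sigma_F\|\,\|\Sigma_E\|\;\mathbb E\int\tilde f_1^2q^2\,d\nu.$$
Altogether, $\|\operatorname{Cov}\hat M\|\le CL^6d^{0.04}/m\le d^{-0.9}$.

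Form an independent copy $\hat M'$ from $\mathcal X_3,\mathcal X_4$, and put $S=\langle\hat M-ky,\hat M'-ky\rangle$. By (F4),
$$\mathbb ES=\Delta^2,\qquad\operatorname{Var}S\le2d^{-0.9}\Delta^2+d^{-0.8}.\tag{11}$$

*Step 5: the test.* Accept if (6) and (9) hold, $S\le2(C_2/\lambda)^2$, and the Poisson sizes total at most $5N$. The sizes are drawn first, so the test uses at most $6N=O(d/(\theta\log^2d))$ examples. Since $\lambda\asymp L^{3/2}$, we can fix $\epsilon_0$ so that (7) implies $\Delta\ge2C_2/\lambda$.

Suppose $\langle w,x\rangle\le0$. If (10) fails, Step 3 bounds the acceptance probability by $0.01$. If (10) holds, then (7), (11) and Chebyshev's inequality bound it by $C\lambda^4d^{-0.8}=o(1)$ as $d\to\infty$.

Suppose instead that $\pi=\gamma$ and $\langle w,x\rangle\ge\theta$. The event in (F3) implies (6) and (8). By Step 3 and (11), the test accepts with probability at least $0.95-o(1)$. This completes the proofs of Proposition 5 and Theorem 2. $\square$

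## D PROOFS OF THE LIFETIME RESULTS

### D.1 ATTAINING RULES

For Theorem 6(i), fix a unit task $x$ and put $\theta=\min\{|\langle w_0,x\rangle|,d^{-1/2}\}$. If $\theta=0$, always abstain. Otherwise run the certifier for $x$ and $-x$, with this one value of $\theta$, on consecutive blocks. At time $n$, take majorities over the first $k=\lfloor n\theta/K\rfloor$ blocks, where $K$ is the certifier's size. Abstain while $k<k_0$.

The sum $\sum_{k\ge k_0}e^{-k/18}\le\alpha$ now bounds the probability of ever erring. The cost calculation of Appendix C.1 is unchanged. For bounded $d$, use the zero-error rule.

For Theorem 6(ii), draw one set at time zero. It is $\{1\}$ with probability $\alpha$, $\{-1\}$ with probability $\alpha$, and $\{\pm1\}$ otherwise. Use it whenever the zero-error rule abstains. This sequence is lifetime honest and has cost $(1-2\alpha)V_n^0$.

### D.2 THE LIFETIME LOWER BOUND

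Constants here may depend on $d$. Under $\mathbb P$, draw $X\sim\gamma$, an independent uniform head $w$, and a Gaussian history. Under $\mathbb Q$, do the same with $w$ uniform on the unit sphere of $X^\perp$.

Let $A_n$ be the event that the rule abstains on $X$ at all times up to $n$, and let $A_\infty=\bigcap_nA_n$. Let $D_n$ be the event that the zero-error rule abstains on $X$ at time $n$. Thus $\mathbb P(D_n)=V_n^0$.

A head orthogonal to $x$ can be perturbed to give $x$ either label, with an arbitrarily small change in the law of $H_n$. So under $\mathbb Q$, each label is excluded by time $n$ with probability at most $\alpha$. Hence
$$\mathbb Q(A_\infty)\ge1-2\alpha.\tag{12}$$

*Step 1: for fixed $j$, $\mathbb P(A_j\mid D_n)\to\mathbb Q(A_j)$.* Define $D_n'\supseteq D_n$ in the same way as $D_n$, using only examples $j+1,\dots,n$. By (1), $\mathbb P(D_n')/\mathbb P(D_n)\to1$, so we may condition on $D'_n$ instead.

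On $D_n'$, the margin of $X$ is at most the diameter of the corresponding version space. By (F2) and (1), the margin tends to zero in conditional probability.

Let $w^*$ be the normalized projection of $w$ onto $X^\perp$. The pair $(X,w^*)$ has the $\mathbb Q$-law of $(X,w)$ and is independent of the margin. Moreover, $\mathbb P(D_n'\mid X,w)$ depends only on the margin. Conditioning on $D_n'$ therefore leaves the joint law of $X$, $w^*$, the seed and the first $j$ requests unchanged. By (F1), $w$ and $w^*$ label those requests identically with conditional probability tending to one. This proves the claim.

*Step 2: a comparison of measures.* We show that for each $\epsilon>0$ there is $C_\epsilon$ such that, for large $n$,
$$n\,\mathbb P(B\cap D_n)\le\epsilon+C_\epsilon\,\mathbb Q(B)\tag{13}$$
for every event $B$ determined by $X$, $H_n$ and the seed.

On these events, the likelihood ratio $\ell=d\mathbb Q/d\mathbb P$ is the normalized spherical volume of $\mathcal V_n\cap X^\perp$ divided by that of $\mathcal V_n$. It suffices to find $c_\epsilon>0$ with $n\mathbb P(D_n,\ \ell<c_\epsilon n)\le\epsilon$.

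By (F1), $\mathbb P(D_n\mid H_n)\le C\operatorname{diam}\mathcal V_n$. By (F2), histories with diameter above $R/n$ contribute at most $\epsilon/(2n)$ to $\mathbb P(D_n)$ once $R$ is large.

Fix any other history, and project $\mathcal V_n$ centrally onto the tangent plane at one of its points. For large $n$, the image is a convex body $\mathcal K\subset\mathbb R^{d-1}$ of diameter at most $2R/n$, and volumes change by factors of at most two. The set $X^\perp$ becomes a hyperplane $\{v:\langle u,v\rangle=b\}$. Given the unit vector $u$, the offset $b$ has a bounded density.

Let $a(b)$ be the volume of the section of $\mathcal K$ by this hyperplane, and let $I$ be the interval supporting $a$. Then $|I|\le2R/n$ and $\max a\ge\operatorname{vol}(\mathcal K)/|I|$. By Brunn's theorem, $a^{1/(d-2)}$ is concave on $I$. Hence $a\ge\eta^{d-2}\max a$ outside a subset of $I$ of length $\eta|I|$.

On $D_n$ we thus have $\ell\ge c\eta^{d-2}n/R$, except on an event of probability at most $C\eta R/n$. Choosing $\eta$ small proves (13).

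*Step 3: conclusion.* For fixed $j$ and large $n$, apply (13) to $B=A_j\setminus A_n$:
$$n\overline V(\mathcal C_n)\ge n\mathbb P(A_n\cap D_n)\ge n\mathbb P(A_j\cap D_n)-\epsilon-C_\epsilon\,\mathbb Q(A_j\setminus A_\infty).$$
By Step 1 and (1), the first term on the right tends to $\Lambda_d\,\mathbb Q(A_j)$. Let $j\to\infty$ and then $\epsilon\to0$. With (12), this gives
$$\liminf_{n\to\infty}n\overline V(\mathcal C_n)\ge(1-2\alpha)\Lambda_d.\qquad\square$$
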